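# Primal-dual and local search algorithms with constant guarantees for the metric fault tolerant facility location problem with arbitrary connectivity requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the metric fault tolerant facility location problem, every demand point $j$ needs $r_j$ different open facilities. For unequal requirements, the best known primal-dual guarantee has been logarithmic in $\max_j r_j$. We give a primal-dual 6-approximation algorithm for arbitrary requirements. It also applies to the weighted problem, in which $j$ pays any nonnegative combination of the distances to its $r_j$ nearest open facilities. For nonincreasing weights, which include the usual sum of distances, we prove that local search has locality gap exactly 3. Scaling and greedy improvement then give a combinatorial 2.38-approximation algorithm.

For arbitrary weights, randomized LP rounding lowers the best known guarantee from 3.16 to 1.992. We also show that a guarantee of 1.465 is NP-hard for arbitrary weights, even with equal requirements. Unless P = NP, the weighted problem is therefore strictly harder to approximate than uncapacitated facility location.

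*Key words:* Approximation algorithms, Facility location, Fault tolerance, Primal-dual method, Local search

## 1 Introduction

The uncapacitated facility location problem (UFLP) asks for a set of facilities that minimizes the opening costs plus the distances from the demand points to their nearest open facilities. Throughout this paper the distances form a metric. The approximability of the UFLP is now known. Guha and Khuller [11] proved a lower bound of $\alpha_*=1.4630\ldots$, the solution of $\alpha=1+2e^{-\alpha}$. Hajiaghayi, Mahdian and Mirrokni [14], building on [18], attain it.

In the fault tolerant problem, demand point $j$ is served by $r_j$ different facilities and pays the sum of the distances. Jain and Vazirani [17] introduced it and gave a primal-dual algorithm with guarantee $3H_R$, where $R=\max_j r_j$ and $H_R$ is the harmonic number. Constant guarantees were then obtained by rounding a linear program: 2.408 by Guha, Meyerson and Munagala [12], 2.076 by Swamy and Shmoys [21], and 1.725 by Byrka, Srinivasan and Swamy [5].

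Primal-dual and greedy algorithms reached constant guarantees only for equal requirements: 1.85 by Bumb and Kern [4], 1.61 by Jain et al. [16], and 1.52 in [21]. Bumb and Kern end their paper with two questions about arbitrary requirements. Is there a combinatorial algorithm with a good guarantee? Can one obtain the same guarantee as for the UFLP? To our knowledge, no constant guarantee has since been published for a primal-dual, greedy or local search algorithm; see also [23].

The sum of distances is one way to price backup facilities. More generally, $j$ may put a weight $w_{jk}\ge0$ on its $k$-th nearest open facility. Nonincreasing weights [12] reduce to the sum. Other weights do not. For instance, putting all weight on the $r_j$-th facility charges $j$ its distance after the worst $r_j-1$ failures. For arbitrary weights the best known guarantee is 3.16, due to Hajiaghayi, Hu, Li, Li and Saha [13].

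We answer the first question affirmatively. Section 3 gives a primal-dual 6-approximation algorithm for arbitrary requirements and weights. Section 4 improves the guarantee to 2.38 for nonincreasing weights. Both algorithms are deterministic and use a number of arithmetic operations polynomial in the number of points. Neither computes a fractional primal solution, even approximately. For nonincreasing weights, LP rounding [5] still has the better ratio.

We answer the second question negatively for arbitrary weights. Section 5 gives a randomized 1.992-approximation algorithm, and Section 6 shows that $1.465>\alpha_*$ is NP-hard.

Several ingredients come from earlier work:

- Our relaxation uses knapsack cover inequalities [7], applied to this problem in [13] and to primal-dual algorithms in [6].
- The subroutine of Section 3 is a local ratio procedure in the style of [2].
- The inequalities of Section 4 were proved for $R=1$ in [1, 8]. The combination with greedy improvement follows [4, 8, 12].
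- Section 5 combines a random threshold [13, 19] with the clustering of [5] and dependent rounding [3, 20].

## 2 The fault tolerant facility location problem with arbitrary connectivity requirements

We are given facilities $F$ with opening costs $f_i\ge0$, demand points $D$, and a metric $c$ on $F\cup D$. Different points may be at distance zero. Each $j\in D$ has a requirement $r_j\in\{1,\dots,|F|\}$ and weights $w_{j1},\dots,w_{jr_j}\ge0$.

A set $S\subseteq F$ is *feasible* if $|S|\ge R$. Let $c_j^k(S)$ be the $k$-th smallest distance from $j$ to $S$, and put
$$f(S)=\sum_{i\in S}f_i,\qquad c(S)=\sum_{j\in D}\sum_{k=1}^{r_j}w_{jk}\,c_j^k(S).$$
We seek a feasible $S$ minimizing $f(S)+c(S)$, and denote the minimum by $C_{OPT}$. The problem of [4, 17] has all weights equal to 1.

Let $B(j,t)=\{i\in F: c_{ij}\le t\}$. Fix $j$, and let $0=t_0<t_1<\dots<t_q$ be the distinct values among $0$ and the $c_{ij}$. For $1\le k\le r_j$ and $0\le \ell\le q$ we create a *request* $a=(j,k,\ell)$. It has

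- centre $j_a=j$, radius $\rho_a=t_\ell$ and ball $B_a=B(j,t_\ell)$;
- requirement $r_a=k$;
- penalty $\pi_a=w_{jk}(t_{\ell+1}-t_\ell)$ if $\ell<q$, and $\pi_a=\infty$ if $\ell=q$.

For feasible $S$, the cost $c(S)$ is the total penalty of the requests with $|S\cap B_a|<r_a$.

**Lemma 1** *Let $X$ be a set of requests with finite penalties. Suppose that $|S\cap B(j_a,5\rho_a)|\ge r_a$ for all $a\notin X$. Then $S$ is feasible and $c(S)\le5\sum_{a\in X}\pi_a$.*

**Proof.** Fix $j$ and $k$, and take the least $\ell$ with $(j,k,\ell)\notin X$. Then $|S|\ge k$ and $c_j^k(S)\le5t_\ell$. The requests $(j,k,\ell')$ with $\ell'<\ell$ belong to $X$, and their penalties add up to $w_{jk}t_\ell$. ■

For $A\subseteq F$, call $d_a(A)=r_a-|A\cap B_a|$ the *deficiency* of $a$. Let $y_i$ indicate that $i$ is open and $u_a$ that the penalty of $a$ is paid. We use the following relaxation, in which $(a,A)$ ranges over the pairs with $d_a(A)>0$, and $u_a=0$ if $\pi_a=\infty$.

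$$\begin{aligned}(\mathbf P)\qquad\text{minimize }&\sum_i f_iy_i+\sum_{a:\,\pi_a<\infty}\pi_au_a\\ \text{subject to }&\sum_{i\in B_a\setminus A}y_i\ge d_a(A)(1-u_a)\quad\text{for each }(a,A),\qquad(1)\\ &y,u\ge0.\end{aligned}$$

Its optimum $C_{LP}$ is at most $C_{OPT}$. The dual program is

$$\begin{aligned}(\mathbf D)\qquad\text{maximize }&\sum_{a,A}d_a(A)\,v_{aA}\\ \text{subject to }&\sum_{a,A:\ i\in B_a\setminus A}v_{aA}\le f_i\quad\text{for each }i\in F,\qquad(2)\\ &\sum_Ad_a(A)\,v_{aA}\le\pi_a\quad\text{for each request }a,\qquad(3)\\ &v\ge0.\end{aligned}$$

## 3 A 6-approximation algorithm

The usual primal-dual algorithm lets a clock run through the distances and waits until facilities are paid for. Ours lets the clock run through the *opening costs*. Facility $i$ becomes available at time $f_i$, however much has been offered to it. Only requests with disjoint balls raise their variables simultaneously, which keeps the dual solution feasible. We choose these requests so that, at every time $\lambda$, the dual objective grows at a rate at least equal to the number of facilities of cost above $\lambda$ that we eventually open.

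Fix a linear order $\preceq$ of the requests by nondecreasing radius. The *neighborhood* of $a$ is
$$N(a)=\{a\}\cup\{b\preceq a: B_b\cap B_a\ne\emptyset\}.$$
The facilities in $A_\lambda=\{i:f_i\le\lambda\}$ are *affordable* at time $\lambda$. A request is *exhausted* when (3) holds with equality. It is *active* at time $\lambda$ if it is not exhausted and $d_a(A_\lambda)>0$. An inactive request never becomes active again.

The algorithm has two phases.

*Phase 1.* Start with $\lambda=0$ and $v\equiv0$. While some request is active, do the following.

1. Set $p\equiv0$. For the active requests $a$ in increasing order, set
$$p_a=\max\Big\{0,\ d_a(A_\lambda)-\sum_{b\in N(a)\setminus\{a\}}p_b\Big\}.$$
2. Set $I=\emptyset$. Scan the requests with $p_a>0$ in decreasing order. Add $a$ to $I$ unless $a\in N(b)$ for some $b\in I$.
3. Increase $\lambda$ and the variables $v_{aA_\lambda}$, $a\in I$, at unit speed. Stop when a new facility becomes affordable or a request becomes exhausted.

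*Phase 2.* Start with $S=\emptyset$. Scan the requests that are not exhausted, in increasing order. As long as $|S\cap B(j_a,5\rho_a)|<r_a$, let $a$ open a cheapest facility of $B_a\setminus S$.

Phase 1 terminates. Indeed, $I\neq\emptyset$ whenever a request is active, and requests with infinite penalty are inactive once all facilities are affordable. A request that is never exhausted ends with nonpositive deficiency. Hence $|B_a|\ge r_a$ for such a request, and Phase 2 is well defined.

Let $I_\lambda$ be the set $I$ at time $\lambda$, with $I_\lambda=\emptyset$ after Phase 1 has ended. The final value of the dual objective is
$$Z=\int_0^\infty g(\lambda)\,d\lambda,\qquad\text{where } g(\lambda)=\sum_{a\in I_\lambda}d_a(A_\lambda).$$

**Example** Suppose that all points coincide. Then $I_\lambda$ consists of one request of largest deficiency, and $g(\lambda)=\max\{0,R-|A_\lambda|\}$. So $Z$ is the cost of the $R$ cheapest facilities, and Phase 2 opens these facilities.

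**Lemma 2** *(i) The vector $v$ is feasible for $(\mathbf D)$.*

*(ii) Let $J$ be a set of requests that are active at time $\lambda$ and have pairwise disjoint neighborhoods. Then $\sum_{a\in J}d_a(A_\lambda)\le g(\lambda)$.*

**Proof.** (i) The balls of the requests in $I_\lambda$ are pairwise disjoint. So the left side of (2) grows at rate at most 1, and it grows only while $\lambda<f_i$. Constraint (3) holds because exhausted requests are inactive.

(ii) Write $p(N(a))=\sum_{b\in N(a)}p_b$. By Step 1, every active request has $p(N(a))\ge d_a(A_\lambda)$, with equality if $p_a>0$. By Step 2, every request $b$ with $p_b>0$ lies in $N(a)$ for some $a\in I_\lambda$. Therefore
$$\sum_{a\in J}d_a(A_\lambda)\le\sum_{a\in J}p(N(a))\le\sum_bp_b\le\sum_{a\in I_\lambda}p(N(a))=g(\lambda).\qquad■$$

**Lemma 3** *For every $\lambda\ge0$, the set $S$ contains at most $g(\lambda)$ facilities of cost greater than $\lambda$.*

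**Proof.** Call these facilities *expensive*, and let $E$ be the set of requests that open an expensive facility.

Take $a\in E$. Since $a$ opens facilities in order of cost, the last one it opens is expensive. At that moment all of $B_a\cap A_\lambda$ is already open. Immediately afterwards, $B(j_a,5\rho_a)$ contains exactly $r_a$ open facilities. Hence:

$(*)$ The ball $B(j_a,5\rho_a)$ contains at most $d_a(A_\lambda)$ expensive facilities opened by requests $b\preceq a$.

In particular $d_a(A_\lambda)>0$. As $a$ is never exhausted, it is active at time $\lambda$.

Scan $E$ in decreasing order, and put a request into $J$ if its neighborhood is disjoint from those of the requests already in $J$. For every $b\in E$ there is then an $a\in J$ with $b\preceq a$ and a request $e\in N(a)\cap N(b)$. The ball $B_e$ meets both $B_a$ and $B_b$, and $\rho_e\le\rho_b\le\rho_a$. So every facility of $B_b$ is within distance
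$$\rho_a+2\rho_e+2\rho_b\le5\rho_a$$
of $j_a$.

Thus every expensive facility of $S$ is counted in $(*)$ for some $a\in J$. Their number is at most $\sum_{a\in J}d_a(A_\lambda)$, which is at most $g(\lambda)$ by Lemma 2. ■

Integrating Lemma 3 over $\lambda$ gives
$$f(S)=\int_0^\infty|\{i\in S:f_i>\lambda\}|\,d\lambda\le Z.$$
The exhausted requests have total penalty at most $Z$, since each contributes its penalty to the dual objective. By Lemma 1, $S$ is feasible and $c(S)\le5Z$.

**Running time**

There are $m\le(|F|+1)\sum_jr_j$ requests. Their neighborhoods can be computed in $O(m^2|F|)$ operations. Phase 1 has at most $m+|F|$ iterations of $O(m^2+m|F|)$ operations each. Phase 2 takes $O(m|F|+|F|^2)$ operations. We have proved

**Theorem 1** *For arbitrary requirements and nonnegative weights, the algorithm finds in $O((m+|F|)^3)$ operations a feasible set $S$ and a dual solution of value $Z\le C_{LP}$ with $f(S)\le Z$ and $c(S)\le5Z$. In particular, it is a 6-approximation algorithm.*

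## 4 Improved approximation algorithm for nonincreasing weights

In this section $w_{j1}\ge\dots\ge w_{jr_j}$ for all $j$. With $w_{j,r_j+1}=0$ we have
$$c(S)=\sum_j\sum_{k=1}^{r_j}(w_{jk}-w_{j,k+1})\big(c_j^1(S)+\dots+c_j^k(S)\big).$$
It therefore suffices to prove linear inequalities on $c$ for a single demand point that pays the sum of its $k$ smallest distances.

**Local search**

A *move* adds one facility, drops one facility, or swaps an open facility with a closed one. The result must be feasible.

**Lemma 4** *Let $S$ and $O$ be feasible.*

*(i) There is a list of at most $|F|$ moves from $S$ with the following properties. Each facility of $S\setminus O$ is closed by exactly one move, each facility of $O\setminus S$ is opened by exactly one move, and no other facility is affected. The changes in $c$ caused by the individual moves add up to at most $2c(O)$.*

*(ii) $\sum_{o\in O\setminus S}\big(c(S)-c(S\cup\{o\})\big)\ge c(S)-c(O)$.*

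**Proof.** We build a matching between $S$ and $O$. First match every facility of $S\cap O$ to itself. Then repeatedly match a closest pair of unmatched facilities $s\in S$, $o\in O$, until one side is used up.

Take any $s\in S$ and $o\in O$, and consider whichever of them is matched first. This shows that at least one of the following holds:

- (M1) $s$ has a partner $o'\in O$ with $c_{so'}\le c_{so}$;
- (M2) $o$ has a partner $s'\in S$ with $c_{s'o}\le c_{so}$.

The list contains a swap for each matched pair of different facilities, a drop for each unmatched $s\in S$, and an addition for each unmatched $o\in O$. Drops occur only if $|S|>|O|\ge R$, so they preserve feasibility.

Fix $j$ and $k$. Let $S_j$ and $O_j$ consist of the $k$ facilities nearest to $j$ in $S$ and in $O$. Pair the elements of $S_j$ with those of $O_j$, using first all matching edges between these two sets and pairing the rest arbitrarily. Call the $k$ pairs $(s,o)$ *slots*. Initially each slot is served by its $s$. We describe how it is served after each move.

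*Matched slots.* If $s\ne o$, the slot uses $o$ in the swap of $s$ and $o$. Otherwise it keeps $s$. The total change is $c_{oj}-c_{sj}\le2c_{oj}$.

*Other slots.* Here $s$ has no partner in $O_j$, and $o$ has no partner in $S_j$. The slot changes its facility in at most two moves, which are different.

(a) If a move closes $s$, the slot takes a substitute. Under (M1) it takes $o'$. This facility is opened by the same move, lies outside $S\cup O_j$, and satisfies $c_{o'j}\le2c_{sj}+c_{oj}$. Otherwise (M2) holds, and the slot takes $s'$. This facility lies in $S\setminus S_j$, stays open, and satisfies $c_{s'j}\le c_{sj}+2c_{oj}$. In both cases the increase is at most $c_{oj}+\max\{c_{sj},c_{oj}\}$.

(b) If $c_{oj}<c_{sj}$, then $o\notin S$, because $o\notin S_j$. So some move opens $o$. In that move the slot uses $o$ and saves $c_{sj}-c_{oj}$.

The total change for such a slot is at most
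$$c_{oj}+\max\{c_{sj},c_{oj}\}-\max\{0,c_{sj}-c_{oj}\}=2c_{oj}.$$

After each move the $k$ slots use different facilities. To see this, note that new facilities lie outside $S_j$ and that at most two slots change. If two do, one takes a substitute and the other takes a facility of $O_j\setminus S$. A substitute never lies in $O_j\setminus S$. Summing over the slots proves (i).

For (ii), use the same slots. If $o\notin S$, adding $o$ saves at least $c_{sj}-c_{oj}$. If $o\in S$, then $o=s$ or $o\notin S_j$, so $c_{sj}-c_{oj}\le0$. ■

Let $O$ be optimal, and put $F^*=f(O)$ and $C^*=c(O)$. If no move improves $S$, the two parts of Lemma 4 give
$$f(S)\le F^*+2C^*\qquad\text{and}\qquad c(S)\le F^*+C^*.$$

**Tight example**

Already for $R=1$, Arya et al. [1] exhibit local optima whose cost approaches $3C_{OPT}$. Hence

**Theorem 2** *For arbitrary requirements and nonincreasing weights, every local optimum costs at most $2F^*+3C^*$. The locality gap is exactly 3.*

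**The greedy improvement technique**

Let $\Delta_i=c(S)-c(S\cup\{i\})$. While some facility has $\Delta_i>f_i$, open one such facility with least $f_i/\Delta_i$. The next bound is that of [8, 12].

Define $H(x)=x$ for $x\le F^*$ and $H(x)=F^*+F^*\ln(x/F^*)$ for $x>F^*$. If $F^*=0$, the second expression is read as 0. The function $H$ is concave, nondecreasing and 1-Lipschitz.

**Lemma 5** *Started from $S$, greedy improvement ends with cost at most $f(S)+C^*+H(c(S)-C^*)$.*

**Proof.** Let $x=c(S)-C^*$ for the current $S$, and suppose $x>F^*$. By Lemma 4(ii), some $o\in O\setminus S$ has $\Delta_o>0$ and $f_o/\Delta_o\le F^*/x<1$. So the procedure opens a facility $i$ with $f_i\le\Delta_iF^*/x$. By concavity,
$$H(x-\Delta_i)\le H(x)-\Delta_iF^*/x\le H(x)-f_i.$$
Thus $f(S)+C^*+H(x)$ does not increase. Once $x\le F^*$, this quantity equals the cost of $S$, and later steps only lower the cost. ■

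Put $\delta=16/11$, $\eta=1/3600$ and $\Phi(S)=\delta f(S)+c(S)$. The improved algorithm is:

- Compute a solution $S$ with the algorithm of Section 3.
- While some move lowers $\Phi$ by more than $\eta\,\Phi(S)/|F|$, make that move.
- Apply greedy improvement with the original opening costs.

Initially $\Phi\le6\delta C_{OPT}\le9C_{OPT}$, and always $\Phi\ge C_{OPT}$. So the second step makes $O(|F|)$ moves. When it stops, Lemma 4 gives
$$\delta f(S)\le\delta F^*+2C^*+9\eta C_{OPT},\qquad c(S)-C^*\le\delta F^*+9\eta C_{OPT}.$$
By Lemma 5, the final cost is at most
$$(2+\ln\delta)F^*+(1+2/\delta)C^*+18\eta C_{OPT}.$$
Since $2+\ln\delta<1+2/\delta=2.375$ and $18\eta=0.005$, we obtain

**Theorem 3** *For arbitrary requirements and nonincreasing weights, the improved algorithm has performance guarantee 2.38.*

## 5 A 1.992-approximation algorithm for arbitrary weights

With arbitrary weights, opening a single facility may save nothing, and Lemma 4 fails. We round $(\mathbf P)$ instead. Two auxiliary lemmas come first. A *Bernoulli sum* is a random variable distributed as a sum of independent $0/1$ variables.

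**Lemma 6** *Given $z\in[0,1)^F$, one can sample in polynomial time a set $T\subseteq F$ such that*

*(i) $\Pr(i\in T)=z_i$ for every $i$;*

*(ii) $|T\cap B|$ is a Bernoulli sum for every $B\subseteq F$;*

*(iii) always $|T\cap B(j,3t)|\ge\lfloor z(B(j,t))\rfloor$ for all $j\in D$ and $t\ge0$.*

**Proof.** Call the fractional part of $z(K)=\sum_{i\in K}z_i$ the *remainder* of $K$. Start with singleton clusters, and scan the balls $B=B(j,t)$ by increasing radius. While the remainders of the clusters contained in $B$ add up to at least 1, merge an inclusion-minimal family of these clusters whose remainders add up to at least 1.

By minimality, the new remainder is smaller than that of each merged cluster. By induction, the remainder of a cluster $K$ is at most $z_i$ for every $i\in K$. Hence $z(K\cap B)\le\lfloor z(K)\rfloor$ whenever $K\not\subseteq B$.

Just after $B$ has been scanned, the clusters meeting $B$ therefore satisfy $\sum_K\lfloor z(K)\rfloor>z(B)-1$. They all lie in $B(j,3t)$. So (iii) follows if $|T\cap K|\ge\lfloor z(K)\rfloor$ for every cluster ever formed.

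Carry out each merger two sets at a time. Every set $K$ that occurs receives a random bit whose mean is its remainder. The bits of the final clusters are independent. Now undo the mergers in reverse order. Suppose $K$ splits into $K_1$ and $K_2$, with remainders $a_1$ and $a_2$.

- If $a_1+a_2<1$, a bit 0 becomes $(0,0)$. A bit 1 becomes $(1,0)$ with probability $\gamma=a_1/(a_1+a_2)$, and $(0,1)$ otherwise.
- If $a_1+a_2\ge1$, a bit 1 becomes $(1,1)$. A bit 0 becomes $(1,0)$ with probability $\gamma=(1-a_2)/(2-a_1-a_2)$, and $(0,1)$ otherwise.

The new bits have means $a_1$ and $a_2$. Let $T$ consist of the singletons with bit 1. Then $|T\cap K|$ equals $\lfloor z(K)\rfloor$ plus the bit of $K$. This proves (i) and (iii).

For (ii), consider the generating polynomial of the current bits. Initially it has no zero with all variables in the open upper half-plane. Put $L=\gamma\zeta_1+(1-\gamma)\zeta_2$. The first kind of split substitutes $L$ for one variable. The second substitutes $\zeta_1\zeta_2/L$ and multiplies by $L$. Both expressions lie in the upper half-plane when $\zeta_1$ and $\zeta_2$ do, so the property persists.

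Finally, set the variables outside $B$ to 1 and identify those in $B$. By Hurwitz's theorem, the generating polynomial of $|T\cap B|$ has only real roots. It has nonnegative coefficients, so it is a product of Bernoulli generating polynomials. ■

Let $\Psi_n(\mu)$ be the probability that a Poisson variable with mean $\mu$ is less than $n$. It decreases in $\mu$, and $\Psi_n(n)<1/2$ [22]. We use two results of Hoeffding [15] on Bernoulli sums $Y$ with mean $\mu$.

- (H1) If $n\ge1$ is an integer and $\mu\ge n$, then $\Pr(Y<n)\le\Psi_n(\mu)$. This is his binomial bound, with the number of summands tending to infinity.
- (H2) For a fixed mean and number of summands, the expectation of any function of $Y$ is minimized when $Y$ is an integer constant plus a binomial variable.

**Lemma 7** *(i) If a Bernoulli sum $Y$ has mean $n-1+\varepsilon$ with $0<\varepsilon<1$, then $\Pr(Y\ge n)\ge\varepsilon/2$.*

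*(ii) For $\tau\ge1$ we have $\Psi_1(\frac{1+\tau}2)\le\frac1{2\tau}$, and $\Psi_n(1+(n-1)\tau)\le\frac1{2\tau}$ for $n\ge2$.*

**Proof.** (i) We first show that $\Pr(Y=n)\ge\varepsilon\Pr(Y=n-1)$. By (H2), after shifting $n$, we may assume that $Y$ is binomial with success probability $p\in(0,1)$. The ratio of the two probabilities is then
$$\frac{n-1}n+\frac{\varepsilon}{n(1-p)}\ge\varepsilon.$$
Now add to $Y$ an independent bit of mean $1-\varepsilon$ and apply (H1):
$$\tfrac12\le\Pr(Y\ge n)+(1-\varepsilon)\Pr(Y=n-1)\le\Pr(Y\ge n)/\varepsilon.$$

(ii) We have $\tau e^{-(1+\tau)/2}\le2e^{-3/2}<1/2$. For $n=2$, the function $\tau(2+\tau)e^{-1-\tau}$ is largest at $\tau=\sqrt2$, where it is below $0.44$.

For $n\ge3$ and $\mu\ge n$,
$$\frac{\Psi_n(\mu)}{|\Psi_n'(\mu)|}=\sum_{i=0}^{n-1}\frac{(n-1)(n-2)\cdots(n-i)}{\mu^i}<n-1,$$
because each term is at most 1 and the last two are at most $2/3$ and $2/9$. Hence $\tau\Psi_n(1+(n-1)\tau)$ decreases for $\tau\ge1$, starting from $\Psi_n(n)<1/2$. ■

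We may assume $u_a\le1$ in $(\mathbf P)$. The constraints (1) of a request $a$ are then equivalent to
$$\sum_{i\in B_a}\min\{y_i,1-u_a\}\ge r_a(1-u_a).$$
So $(\mathbf P)$ has a formulation of polynomial size. The algorithm is:

- Solve $(\mathbf P)$, and take each $u_a$ as small as $y$ permits.
- Draw $\theta$ uniformly from $[0.206,1]$, and let $A=\{i:y_i\ge\theta\}$.
- Put $z_i=y_i/\theta$ outside $A$ and $z_i=0$ on $A$. Sample $T$ by Lemma 6, and open $S=A\cup T$.

The expected opening cost is at most
$$\mathbb E[1/\theta]\sum_if_iy_i=\frac{\ln(1/0.206)}{0.794}\sum_if_iy_i\le1.99\sum_if_iy_i.$$

For the connection cost, fix $j$ and an index $r\le r_j$, and write $B_t=B(j,t)$. Put $x(t)=1-u_{(j,r,\ell)}$ for $t\in[t_\ell,t_{\ell+1})$, and $x(t)=1$ beyond the last radius. This function is nondecreasing. The pair $(j,r)$ contributes $w_{jr}\int_0^\infty(1-x(t))\,dt$ to $C_{LP}$. By (1),
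$$z(B_t)\ge(r-|A\cap B_t|)\,x(t)/\theta.\qquad(4)$$

Given $\theta$, let $P(t)=\Pr(|S\cap B_t|<r)$. The conditional expectation of $c_j^r(S)$ is $\int_0^\infty P(t)\,dt$. Let $G(t)=1-P(t)$ if $\theta>x(t)$, and $G(t)=0$ otherwise. Finally, put $\beta=1/e-1/6$.

**Lemma 8** *Let $x=x(t)$ and $x'=x(t/3)$. If $\theta\le x'$, then $P(t)=0$. If $x'<\theta\le x$, then*
$$P(t)\le\tfrac13G(t/3)+\max\Big\{\beta,\ \frac{\theta-x'}{2(x-x')}\Big\}.$$

**Proof.** The first claim follows from (4) at $t/3$ and Lemma 6(iii). For the second, put
$$k=r-|A\cap B_t|,\qquad k'=r-|A\cap B_{t/3}|,\qquad M=z(B_{t/3}),\qquad n=k-\lfloor M\rfloor.$$
Always $|T\cap B_t|\ge\lfloor M\rfloor$. So $P(t)=0$ unless $n\ge1$, and we may assume $k'\ge k\ge n\ge1$. Put
$$\xi=k(\theta-x')/\theta,\qquad\tau=(x-x')/(\theta-x')\ge1.$$
By (4), $M\ge k'x'/\theta\ge k-\xi$. Hence $\xi>n-1$.

The Bernoulli sum $|T\cap B_t|$ is never below $\lfloor M\rfloor$, so at least $\lfloor M\rfloor$ of its summands are identically 1. By (4), the other summands have total mean at least $kx/\theta-\lfloor M\rfloor=n+\xi(\tau-1)$. Now (H1) gives
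$$P(t)\le\Psi_n\big(n+\xi(\tau-1)\big).$$
If $n\ge2$, or if $n=1$ and $\xi\ge1/2$, Lemma 7(ii) bounds this by $1/(2\tau)$, as required.

It remains to treat $n=1$ and $\xi<1/2$. Here $x'/\theta=1-\xi/k>1/2$. If $k'>k$, then $M\ge k-\xi+x'/\theta>k$, contradicting $n=1$. So $k'=k$ and $k-\xi\le M<k$. Lemma 7(i), applied to $|T\cap B_{t/3}|$, yields $G(t/3)\ge(1-\xi)/2$. Thus
$$P(t)-\tfrac13G(t/3)\le e^{-1-\xi(\tau-1)}-(1-\xi)/6.$$
The right side is convex in $\xi$. It equals $\beta$ at $\xi=0$ and is at most $1/(2\tau)$ at $\xi=1/2$. ■

Lemma 8 and the definition of $G$ show that, in all cases,
$$P(t)\le\mathbf 1[\theta>x]-G(t)+\tfrac13G(t/3)+\mathbf 1[x'<\theta\le x]\max\Big\{\beta,\frac{\theta-x'}{2(x-x')}\Big\}.\qquad(5)$$
For large $t$ we have $P(t)=G(t)=0$. In particular, $S$ is always feasible.

When (5) is integrated over $t$, the two terms involving $G$ cancel. The remaining terms are nonnegative, and their integral over $\theta\in[0,1]$ is
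$$(1-x)+(\tfrac14+\beta^2)(x-x').$$
Moreover, $\int_0^\infty(x(t)-x(t/3))\,dt=2\int_0^\infty(1-x(t))\,dt$. The density of $\theta$ is at most $1/0.794$, so
$$\mathbb E[c_j^r(S)]\le\frac{3/2+2\beta^2}{0.794}\int_0^\infty(1-x(t))\,dt\le1.9912\int_0^\infty(1-x(t))\,dt.$$
The remaining terms of (5) are bounded and piecewise monotone in $\theta$. Drawing $\theta$ with polynomially many bits therefore changes the estimates negligibly. This proves

**Theorem 4** *For arbitrary requirements and nonnegative weights, there is a randomized polynomial time algorithm that always returns a feasible solution and has expected cost at most $1.992\,C_{LP}$.*

## 6 A lower bound for arbitrary weights

We reduce from the following form of label cover, which goes back to Feige [10] and is stated in [9]. An instance consists of

- a regular hypergraph $(V,E)$ whose edges have $h$ vertices each;
- label sets $\Lambda$ and $\Sigma$;
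- a map $\varphi_{ev}:\Lambda\to\Sigma$ for each edge $e$ and each $v\in e$.

A labelling $V\to\Lambda$ satisfies $e$ *strongly* if all $h$ labels have the same image. It satisfies $e$ *weakly* if at least two do. For every $h\ge2$ and $\varepsilon>0$ there are label sets of constant size for which the following two cases are NP-hard to distinguish:

- (Yes) some labelling strongly satisfies every edge;
- (No) no labelling weakly satisfies more than $\varepsilon|E|$ edges.

We choose constants in the order $r$ large, $h\ge r$ large, $\varepsilon$ small. We write $o(1)$ for terms that these choices make arbitrarily small.

Each pair $(v,\ell)\in V\times\Lambda$ is a facility of cost $0.48|E|/|V|$. Every demand point has requirement $r$ and puts weight only on its $r$-th facility. A demand point is at distance 1 from the facilities declared *near* to it, and at distance 3 from all others. Two facilities, or two demand points, are at distance 2. This is a metric.

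An edge $e=\{v_1,\dots,v_h\}$ has two groups of demand points.

- *First group.* There is one point for each map $a:\Sigma\to\{1,\dots,h\}$. The points have equal weights, adding up to 1. Facility $(v_i,\ell)$ is near if $a(\varphi_{ev_i}(\ell))=i$. Each point also has $r-1$ private near facilities of cost zero.
- *Second group.* Choose the sets $b(\sigma)$, $\sigma\in\Sigma$, independently. With probability $0.54$, $b(\sigma)$ is a uniform $r$-subset of $\{1,\dots,h\}$; otherwise it is empty. There is one point for each outcome $b$, with weight $W=0.0187$ times the probability of $b$. Facility $(v_i,\ell)$ is near if $i\in b(\varphi_{ev_i}(\ell))$.

We add $r$ facilities of cost zero that are near to no point. We may assume that all facilities of cost zero are open. The instance has polynomial size.

In the Yes case, open the facilities of the labelling. Every point of the first group pays distance 1. In the second group, a weighted fraction $0.54$ pays 1 and the rest pay 3. The total cost is
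$$(0.48+1+1.92\,W)|E|=1.515904\,|E|.$$

**Lemma 9** *In the No case, every solution costs at least $(2.2211-o(1))|E|$.*

**Proof.** For an edge $e$, let $sh$ be the number of open facilities $(v,\ell)$ with $v\in e$. Define the *share* of $e$ as $0.48s$ plus the connection cost of its two groups. By regularity, the shares add up to the total cost. An edge with $s>6$ has share above $2.88$.

Call $e$ *bad* if $s\le6$ and two open facilities at different vertices of $e$ have the same image. Label each vertex by a uniformly random one of its open facilities, or arbitrarily if it has none. This weakly satisfies each bad edge with probability at least $(6h)^{-2}$. So at most $36h^2\varepsilon|E|=o(1)|E|$ edges are bad.

Now let $s\le6$ and let $e$ not be bad. Let $s'h\le sh$ be the number of distinct images of its open facilities. Each image comes from only one vertex, so the first group costs
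$$1+2(1-1/h)^{s'h}\ge1+2e^{-s'}-o(1).$$
The second group costs at least $W$. The function $0.48s+2e^{-s}$ increases for $s\ge1.85$. So if $s\ge1.85$, the share is at least $Q_1-o(1)$, where
$$Q_1=0.48\cdot1.85+1+2e^{-1.85}+W>2.2211.$$

Suppose $s<1.85$. Select one open facility for each image. For a random point of the second group, let $Y$ count the near facilities among the selected ones, and let $Y'$ count them among the other open ones.

The variable $Y$ is binomial with mean $0.54s'r$. By Chebyshev's inequality, $Y\le(0.54s'+0.001)r$ with probability $1-o(1)$. In that event, $Y+Y'\ge r$ requires $Y'\ge0.54(1.85-s')r$. Since $\mathbb E Y'=0.54(s-s')r$, Markov's inequality shows that the share is at least
$$0.48s+1+2e^{-s'}+3W-2W\frac{s-s'}{1.85-s'}-o(1).$$

For fixed $s'$, this expression is affine in $s\in[s',1.85]$, so it suffices to check the endpoints. At $s=1.85$ it is at least $Q_1-o(1)$. At $s=s'$, minimizing over $s'$ gives at least $Q_2-o(1)$, where
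$$Q_2=0.48\big(1+\ln\tfrac{25}6\big)+1+3W>2.2211.\qquad■$$

Since $2.2211/1.515904>1.4651$, we conclude

**Theorem 5** *There is a constant $r$ for which it is NP-hard to approximate the weighted problem within a factor of 1.465. This holds even if every demand point has requirement $r$ and puts weight only on its $r$-th nearest open facility.*

## 7 Discussion

Unequal requirements do not prevent a constant guarantee for the primal-dual technique, and they do not change the locality gap of local search. Arbitrary weights do change the approximation threshold, which now lies between 1.465 and 1.992 (the upper bound being randomized). Theorem 5 says nothing about nonincreasing weights.

For equal requirements, the algorithm of [4] satisfies $c(S)+3f(S)\le3C_{OPT}$. Ours satisfies no inequality of this form that we can prove, and such an inequality would be a much stronger statement. Take an instance of the $k$-median problem, give all facilities the same very large cost, and add a demand point with requirement $k$ and zero weights. A solution with $c(S)+\gamma f(S)\le\gamma C_{OPT}$ must then open exactly $k$ facilities, and is a $\gamma$-approximate $k$-median solution.

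Rounding $(\mathbf P)$ cannot give a ratio below $e/(e-1)\approx1.582$ against $C_{LP}$. To see this, let $n=\lfloor eM\rfloor$. Place $n$ facilities of cost 1 at a single demand point with requirement $n$, and $n$ free facilities at distance 1. Let the weights be $0$ for $k<M$, $n$ for $k=M$, and $1$ for $k>M$. Every solution costs at least $n$. Opening each of the first $n$ facilities to the extent $M/n$ gives
$$C_{LP}\le M+\sum_{k=M+1}^n(1-M/k)=(e-1+o(1))M.$$

We leave open the exact integrality gap of $(\mathbf P)$ and the exact threshold for arbitrary weights. We also do not know whether the factor 6 in Theorem 1 is tight, or whether a primal-dual or local search algorithm can reach a guarantee below 2 for arbitrary requirements.
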